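# You Only Calibrate Once: Sharp Guarantees for Accuracy-Fairness Trade-offs Selected on Calibration Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A You-Only-Train-Once (YOTO) model provides one classifier for every value of a trade-off parameter $\lambda$. The resulting confidence intervals on the optimal accuracy-fairness trade-off are proved for a fixed $\lambda$, yet they are used at a $\lambda$ chosen from the calibration data. We determine what this choice costs. The worst case is governed by $V$, the mean number of times an individual's decision flips as $\lambda$ varies, which can be measured without labels. At a fixed accuracy threshold we prove a closed-form binomial bound for every $V$ and every sample size. When $V$ is at most twice the target error rate, we identify the least favourable family of classifiers exactly. For all thresholds at once, we extend the Dvoretzky–Kiefer–Wolfowitz inequality from monotone processes to processes of bounded mean variation, and we find the optimal leading constant. These results give intervals that stay valid after selection, with no grid and no second calibration set.

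## 1 Introduction

How much fairness is achievable at a given accuracy depends on the dataset, so it has to be estimated. Taufiq, Ton and Liu [1] do this with a single YOTO model [2], which yields a family of classifiers $(h_\lambda)$. We call such a family a *dial*. For each fixed $\lambda$, they turn confidence intervals (CIs) on the accuracy and fairness violation of $h_\lambda$ into a CI on the optimal trade-off. To answer a query at accuracy $\psi$, they then search for a $\lambda$ whose lower CI on accuracy reaches $\psi$ [1, Section 3.2.1].

To see why this search matters, consider two dials. On Dial A hardly any decision changes with $\lambda$, so the search is almost a single test. On Dial B decisions change constantly, and some setting will look good on the calibration data by chance. A guarantee for fixed $\lambda$ does not distinguish the two. This leads to our question:

> *How much confidence is lost when $\lambda$ is chosen after seeing the calibration data, and which property of the trained model controls the loss?*

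The standard tools give incomplete answers. A union bound depends on the grid and becomes vacuous as the grid is refined. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [3] requires monotonicity, which accuracy lacks even for a moving threshold. General empirical process bounds [4] give the right rate with unspecified constants.

We make three contributions.

- We show that the uncorrected search can lose its nominal level even when each decision flips once, and can fail with probability close to one in general.
- We prove sharp finite-sample bounds in terms of the mean flip count $V$. At a fixed threshold, the bound is a closed-form binomial expression that a threshold classifier attains. Uniformly over thresholds, a deviation of $u/(2\sqrt n)$ has probability at most $(\sqrt{2/\pi}+o(1))(1+Vu)e^{-u^2/2}$. Here $o(1)\to0$ as $u\to\infty$, uniformly in $n$ and $V$, and $\sqrt{2/\pi}$ is optimal.
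- We derive CIs on the optimal trade-off that permit any choice of $\lambda$, including a version that estimates $V$ from the same data.

## 2 Preliminaries

**Notation.** A data point $(X,A,Y)$ consists of features, a binary sensitive attribute and a binary label. We condition on the training data. The calibration set has $n$ i.i.d. points, of which $n_a$ have $A=a$, and hats denote estimates on this set. We work with the demographic parity violation
$$\Phi(h)=\big|\mathbb P(h(X)=1\mid A=1)-\mathbb P(h(X)=1\mid A=0)\big|.$$
Equalized opportunity is handled by restricting the two groups to $Y=1$. The standard normal density is $\varphi$ and its upper tail is $\bar G$.

### 2.1 Problem setup

As in [1], the optimal trade-off of a model class $\mathcal H$ is
$$\tau^*(\psi)=\inf\{\Phi(h):h\in\mathcal H,\ \mathrm{Acc}(h)\ge\psi\},$$
with $\tau^*(\psi)=1$ if $\psi$ is unattainable.

A dial is a family $(h_\lambda)_{\lambda\in\Lambda}\subseteq\mathcal H$ with $\Lambda\subseteq\mathbb R$. We assume that $\lambda\mapsto h_\lambda(x)$ is right-continuous and changes value a finite number $F(x)$ of times. Its *mean flip counts* are
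$$V=\mathbb E F(X),\qquad V_a=\mathbb E[F(X)\mid A=a].$$
Any ordered list of models is a dial, and $V$ is then the sum of the disagreement probabilities of consecutive models. The Bayes-optimal rules for a single fairness gap compare $r(x)$ with $\lambda s(x)$ for two fixed scores [5, 6], so they flip at most once.

The *uncorrected rule* has a lower CI $L(\lambda)$ on accuracy and an upper CI $U(\lambda)$ on the violation. If it finds a $\lambda$ with $L(\lambda)\ge\psi$, it asserts that $\tau^*(\psi)\le U(\lambda)$.

**Proposition 2.1.** *Fix $u>0$ and an integer $V\ge1$. Let $L(\lambda)=\widehat{\mathrm{Acc}}(h_\lambda)-u/(2\sqrt n)$, let $U(\lambda)=\widehat\Phi(h_\lambda)+o(1)$ uniformly in $\lambda$, and let $\psi=1/2+1/n$. There are a distribution and a dial with mean flip count $V$ such that*
$$\liminf_{n\to\infty}\mathbb P(\text{the rule makes a false assertion})\ge1-\big(1-e^{-u^2/2}\big)^V.$$
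*For $V=1$ the dial is $h_\lambda(x)=\mathbb 1\{x\le\lambda\}$, and the limit equals $2\bar G(u)+2u\varphi(u)$.*

At a nominal level of 5%, the construction in [1] spends 2.5% on accuracy. For the threshold dial, the limiting error probability is then 6.1% with Hoeffding intervals and 27.9% with normal intervals. The fixed-$\lambda$ propositions of [1] are unaffected.

**High-level road map.** We first bound the largest deviation of an empirical mean along a dial. We then apply these bounds to accuracy and selection rates to obtain CIs on $\tau^*$. All proofs are in Appendix A.

## 3 Methodology

### 3.1 Step 1: Deviations along a dial

Let $(Z_\lambda)_{\lambda\in\Lambda}$ be a right-continuous process with values in $\{0,1\}$ and expected total variation at most $V$. Write $p_\lambda=\mathbb EZ_\lambda$, and let $S_\lambda$ be the sum of $n$ independent copies. The main example is $Z_\lambda=\mathbb 1\{h_\lambda(X)=Y\}$, whose variation is $F(X)$ whatever the label.

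#### 3.1.1 A fixed threshold

For $0<\psi<1$ and an integer $k\ge n\psi$, let $B\sim\mathrm{Bin}(n,\psi)$ and define
$$T(n,k,\psi,V)=J\big[\mathbb P(B\ge k)+\mathbb P(B>k)\big]+V\,\frac{k-n\psi}{2\psi(1-\psi)}\,\mathbb P(B=k),$$
where $J=\max\big\{1,\lceil V/(2\min(\psi,1-\psi))\rceil\big\}$.

**Theorem 3.1.** *Let $\mathcal E$ be the event that $S_\lambda\ge k$ for some $\lambda$ with $p_\lambda\le\psi$.*

*(a) We have $\mathbb P(\mathcal E)\le T(n,k,\psi,V)$.*

*(b) If $V\le2(1-\psi)$, the largest possible value of $\mathbb P(\mathcal E)$ is attained by the sliding window*
$$Z_\lambda=\mathbb 1\{\lambda<\xi\le\lambda+\psi\},\qquad 0\le\lambda\le V/2,\quad \xi\sim\mathrm{Unif}[0,1].$$

*(c) If $J=1$, then $T$ exceeds this largest value by at most $2\,\mathbb P(B>k)$. For $\psi=1/2$ and $V=1$ the two are equal.*

Intuitively, a flip does the most damage when it involves an individual who has not been used before. Part (b) makes this exact at every sample size, without any assumption on how an individual's flips depend on each other.

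#### 3.1.2 All thresholds at once

If $\psi$ is also chosen after calibration, we must control $S_\lambda/n-p_\lambda$ for an arbitrary unknown curve $p_\lambda$.

**Theorem 3.2.** *For all $n$ and $\varepsilon>0$,*
$$\mathbb P\Big(\sup_\lambda\,(S_\lambda/n-p_\lambda)>\varepsilon\Big)\le\frac{1+\sqrt{2\kappa}+\kappa}{e^{2n\varepsilon^2}-1},\qquad\kappa=8Vn\varepsilon^2e^{6\varepsilon}.\tag{1}$$
*The same bound holds for processes with values in $[0,1]$.*

At $V=0$ this is Hoeffding's inequality, apart from the $-1$. Like Hoeffding's inequality, it gives away a factor of order $\varepsilon\sqrt n$. The next result recovers that factor with the best leading constant.

**Theorem 3.3.** *There is an absolute constant $C$ such that, for all binary processes as above, all $n$ and all $u\ge2$,*
$$\mathbb P\Big(\sup_\lambda\,(S_\lambda/n-p_\lambda)>\frac u{2\sqrt n}\Big)\le\Big(\sqrt{\tfrac2\pi}+C\,\frac{\log u}u\Big)(1+Vu)\,e^{-u^2/2}.$$
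*The statement is false if $\sqrt{2/\pi}$ is replaced by any smaller number.*

### 3.2 Step 2: Confidence intervals after selection

#### 3.2.1 An upper interval at a given accuracy

We invert Theorem 3.1 by setting
$$\mathrm{lcb}_{n,V,\beta}(k)=\sup\{p\in(0,1):p\le k/n,\ T(n,k,p,V)\le\beta\},\qquad\sup\emptyset=0.$$

The fairness gap can also be written as a binomial mean. Choose a number $n_b$ using only the group sizes, and toss $n_b$ fair coins. For each coin, take the next unused calibration point from the group it indicates. Let $W_\lambda$ count the selected points with $h_\lambda(X)=A$. With $\mathrm{lcb}'=\mathrm{lcb}_{n_b,(V_0+V_1)/2,\alpha/3}$, put
$$U_\lambda=1-2\min\{\mathrm{lcb}'(W_\lambda),\ \mathrm{lcb}'(n_b-W_\lambda)\}.$$

**Proposition 3.4.** *Fix $\psi$, and let $S_\lambda=n\,\widehat{\mathrm{Acc}}(h_\lambda)$. Let $U$ be the minimum of $U_\lambda$ over all $\lambda$ with $\mathrm{lcb}_{n,V,\alpha/3}(S_\lambda)>\psi$. Set $U=1$ if there is no such $\lambda$ or if a group runs out of points. Then $\mathbb P(\tau^*(\psi)\le U)\ge1-\alpha$.*

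#### 3.2.2 A band for the whole curve

Let $\delta(n,V,\beta)$ be the infimum of the $\varepsilon>0$ for which the right side of (1) is at most $\beta$, with $\delta=\infty$ if $n=0$. Put
$$\delta_{\rm acc}=\delta(n,V,\alpha/6),\qquad\delta_{\rm fair}=\delta(n_0,V_0,\alpha/6)+\delta(n_1,V_1,\alpha/6).$$
As in [1], let $\Delta(h)=\Phi(h)-\tau^*(\mathrm{Acc}(h))$.

**Proposition 3.5.** *With probability at least $1-\alpha$, for all $\lambda$ simultaneously,*
$$\tau^*\big(\widehat{\mathrm{Acc}}(h_\lambda)-\delta_{\rm acc}\big)\le\widehat\Phi(h_\lambda)+\delta_{\rm fair},$$
$$\tau^*\big(\widehat{\mathrm{Acc}}(h_\lambda)+\delta_{\rm acc}\big)\ge\widehat\Phi(h_\lambda)-\delta_{\rm fair}-\Delta(h_\lambda).$$

#### 3.2.3 An unknown flip count

No sample can bound $V$ from above, because rare individuals might flip arbitrarily often. Their effect on the intervals is nevertheless small. Let $\widehat V$ be the average number of flips among the $n$ observed copies of $Z$.

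**Lemma 3.6.** *Suppose only that the binary process $Z$ has finitely many flips. Let $\gamma\in(0,1)$ and $r=8\log(1/\gamma)/n$, and fix $\psi\ge0$. Each of the following events has probability at most $\beta+\gamma$:*
$$\Big\{\sup_\lambda(S_\lambda/n-p_\lambda)>\delta(n,2\widehat V,\beta)+r\Big\},\qquad\big\{\exists\lambda:\ p_\lambda\le\psi<\mathrm{lcb}_{n,2\widehat V,\beta}(S_\lambda)-r\big\}.$$

Each one-sided bound in Propositions 3.4 and 3.5 can therefore be computed from the calibration data alone.

## 4 Related works

The closest result is Talagrand's theorem on classes with polynomial bracketing numbers [4]. It gives a bound of the form $K(V)\,u\,e^{-u^2/2}$ with an unspecified $K(V)$, and the width $\sqrt{\log(2+V)/n}$ follows from standard bracketing. We claim neither order as new. Our contributions are the exact worst case, the explicit bounds, and the optimal leading constant uniformly in $n$ and $V$. Massart [3] obtained the sharp constant in the monotone case.

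For Gaussian processes, analogous bounds follow from the work of Slepian [7] and Pickands [8]. Efron [9] used the length of a path of tests as a multiplicity correction, building on Hunter's inequality [10]. Applied directly to the counts $S_\lambda$, that inequality charges for every upcrossing, and at fixed $u$ it is too large by a factor of order $\sqrt n$. We apply it to a single summand instead, and then use the closure of orthant orders under independent sums [11].

The sliding window itself is classical. Its exact law at $\psi=1/2$ goes back to Hodges and Ajne [12], and $T$ extends the Wallenstein–Neff approximation for the scan statistic [13]. Theorem 3.1 shows that formulas of this kind bound every dial. That searching over a threshold inflates the level is also well known [14].

In machine learning, similarity between models has been used to limit test-set overuse [15], and exact overfitting probabilities are known for particular chains of classifiers [16]. Learn then Test [17] handles non-monotone risks by multiple testing on a grid. Recent conformal methods control such risks in expectation [18, 19]. Nachum and Jiang [20] study monotonicity of decisions in the fairness slack as a goal in itself.

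## 5 Numerical illustration

Let $k=n\psi+z\sqrt{n\psi(1-\psi)}+O(1)$ and let $n\to\infty$. Then
$$T\to2J\bar G(z)+\frac{V}{2\psi(1-\psi)}\,z\varphi(z).$$
The table gives $\sqrt n$ times the margin needed to certify accuracy $\psi$ at level 5%, computed from the limiting formulas. The first two margins do not account for the search over $\lambda$.

| $\psi$ | $V$ | Normal, fixed $\lambda$ | Hoeffding, fixed $\lambda$ | Theorem 3.1 | Normal, union bound over 1000 settings |
|---|---|---|---|---|---|
| 0.50 | 1 | 0.82 | 1.22 | 1.40 | 1.95 |
| 0.85 | 0.3 | 0.59 | 1.22 | 0.93 | 1.39 |
| 0.85 | 3 | 0.59 | 1.22 | 1.23 | 1.39 |

**Takeaway 1: A valid search can cost less than Hoeffding's inequality wastes.** In the second row, the margin that covers a continuum of settings is smaller than the Hoeffding margin for one setting.

**Takeaway 2: Some correction is needed.** In the first row the bound is an equality, so no smaller constant margin is valid for all dials with $V=1$.

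## 6 Discussion and Limitations

Training a dial once leaves a multiple-testing problem at calibration time. Its worst case is set by how often decisions flip, however many settings are examined. The same bounds apply to regularization paths and to sequences of checkpoints.

**Limitations.** We identify the exact worst case only at a fixed threshold with $V\le2(1-\psi)$. We have not computed the constant $C$ in Theorem 3.3, so our intervals use Theorems 3.1 and 3.2. On a coarse grid, a union bound can be tighter than either. The lower band still contains the unknown term $\Delta(h_\lambda)$ from [1]. We report no experiments on trained models.

## A Proofs

### A.1 A comparison principle

Every $\Lambda'\subseteq\Lambda$ has a countable subset that contains each point of $\Lambda'$ or approaches it from the right. By right-continuity, the events in Theorems 3.1–3.3 are increasing unions of the same events over finite sets. We may therefore take the index set to be $\{0,\dots,m\}$, with
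$$v_t:=\sum_{j=1}^t\mathbb E|Z_j-Z_{j-1}|\le V.$$
For any $w>0$, grouping indices by the value of $\max\{1,\lceil v_t/w\rceil\}$ cuts this set into at most $\max\{1,\lceil V/w\rceil\}$ *blocks*. The variations within the blocks are each at most $w$ and sum to at most $V$.

Say that a binary vector *hits* a set of indices if it equals 1 somewhere on that set.

**Lemma A.1** (cf. [11])**.** *Suppose that $\mathbb P(Z\text{ hits }I)\le\mathbb P(Z'\text{ hits }I)$ for every nonempty $I$. Then, for all $n$ and all real $a_t$, the sums of $n$ independent copies satisfy*
$$\mathbb P(\exists t:S_t>a_t)\le\mathbb P(\exists t:S'_t>a_t).$$

*Proof.* Replace the summands one at a time, conditioning on the sum $x$ of the other $n-1$. If some $x_t>a_t$, the event is certain. Otherwise it occurs exactly when the remaining summand hits $\{t:x_t+1>a_t\}$. ∎

### A.2 A fixed threshold

*Proof of Theorem 3.1.* Discard the indices with $p_t>\psi$. This does not increase the variation.

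**The worst case.** Let $V\le2(1-\psi)$ and $I=\{t_1<\dots<t_q\}$. The number of runs of ones of $Z$ along $I$ is
$$\tfrac12\Big(Z_{t_1}+Z_{t_q}+\sum_{i<q}|Z_{t_{i+1}}-Z_{t_i}|\Big).$$
It is at least 1 whenever $Z$ hits $I$. Taking expectations gives
$$\mathbb P(Z\text{ hits }I)\le\psi+\sum_{i<q}\min\Big\{\psi,\ \frac{v_{t_{i+1}}-v_{t_i}}2\Big\}.$$
The right side is the length of the union of the intervals $(v_t/2,\,v_t/2+\psi]\subseteq[0,1]$ over $t\in I$. Lemma A.1 therefore bounds $\mathbb P(\mathcal E)$ by its value for the sliding window. That process has mean $\psi$ and expected variation $V$, which proves (b).

**A short slide.** Let the window slide a distance $s\le\min(\psi,1-\psi)$. Among the $n$ uniform points, let $d$ lie in $(0,s]$, let $c$ lie in $(s,\psi]$, and let $e$ lie in $(\psi,\psi+s]$. These points leave, stay and enter, respectively.

Condition on $c$ and $q=d+e$. In time order, the $q$ moves are independent fair $\pm1$ steps. The count minus $c$ starts at $d\sim\mathrm{Bin}(q,1/2)$ and ends at $q-d$. It must reach $j=k-c$. Under this conditional law, define for every integer $j$
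$$f_q(j)=\mathbb P(d\ge j)+\mathbb P(d>j)+(2j-q)\,\mathbb P(d=j).$$

Suppose that $q/2<j\le q$. The level is certainly reached if $d\ge j$ or $d\le q-j$. For each of the other $2j-q-1$ values of $d$, the reflection principle shows that exactly $\binom qj$ step sequences reach it. So the conditional probability of reaching the level is $f_q(j)$. This also holds for $j>q$, where both are zero.

Suppose that $j\le q/2$. The level is then reached at the start or at the end. By symmetry $f_q(j)+f_q(q-j)=2$, so $1\le f_q(j)\le2$, with $f_q(j)=1$ if $j=q/2$.

Hence the probability that the window ever holds $k$ points is at most
$$\mathbb Ef_q(k-c)=\mathbb P(B\ge k)+\mathbb P(B>k)+\mathbb E\big[(d-e)\mathbb 1\{c+d=k\}\big].$$
Given $c+d=k$, the means of $d$ and $e$ are $ks/\psi$ and $(n-k)s/(1-\psi)$. The last term therefore equals
$$s\,\frac{k-n\psi}{\psi(1-\psi)}\,\mathbb P(B=k).$$

**Conclusion.** Cut the index set into at most $J$ blocks with $w=2\min(\psi,1-\psi)$. On each block apply (b) and the last bound, with $s$ equal to half the block's variation. Summing proves (a).

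For (c), take $s=V/2$. The function $f_q(j)$ overestimates only when $2j<q$, and then by at most 1. In that case the first and last counts sum to more than $2k$, so one of them exceeds $k$. This has probability at most $2\mathbb P(B>k)$. If $\psi=1/2$ and $V=1$, then $q=n$ and $j=k\ge n/2$, so there is no overestimate. ∎

### A.3 All thresholds at once

Fix $\theta>0$, and write $\rho=e^\theta$ and $M(p)=1+(\rho-1)p$. The next lemma compares the likelihood ratios along an arbitrary dial with a martingale.

**Lemma A.2.** *Let $\nu$ be a finite measure on $\{0,1\}^{m+1}$, and let $S$ be the sum of the points of a Poisson process with intensity $\nu$. Put*
$$L_t=\rho^{S_t}e^{-(\rho-1)\nu(z_t=1)}.$$
*If $\kappa\ge\frac12\theta^2e^\theta\sum_j\nu(z_j\ne z_{j-1})$, then*
$$\mathbb E\max_tL_t\le1+\kappa+\min\{\sqrt{2\kappa},\ \log(2+2\kappa)\}.$$

*Proof.* Let $P_t=\nu(z_t=1)$. Let $U_j$ and $D_j$ be the masses of the paths that go up and down at step $j$, and let $D=\sum_jD_j$. Then $P_t=P_0+\sum_{j\le t}(U_j-D_j)$.

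Define $\tilde\nu$ by adding to $\nu$ a mass $D$ on the all-ones path. This multiplies every $L_t$ by the same independent factor of mean one, so $\mathbb E\max_tL_t$ is unchanged.

Let $\nu'$ put mass $P_0$ on the all-ones path, $U_j$ on the path $\mathbb 1\{t\ge j\}$, and $D_j$ on the path $\mathbb 1\{t<j\}$. If $I$ has least element $a$ and greatest element $b$, then
$$\tilde\nu(z\text{ hits }I)\le D+P_a+\sum_{a<j\le b}U_j=P_0+\sum_{j\le b}U_j+\sum_{j>a}D_j=\nu'(z\text{ hits }I).$$
Equality holds for singletons, so the normalizing factors in $L_t$ agree for $\tilde\nu$ and $\nu'$. Add mass on the all-zeros path to make the total masses equal, and condition on the number of points. Lemma A.1 then gives $\mathbb E\max_tL_t\le\Gamma:=\mathbb E\max_tL'_t$, where $L'$ belongs to $\nu'$.

Let $A_j$ and $B_j$ count the up paths and down paths at step $j$ under $\nu'$. Then $L'_t=L'_0R_t$ with
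$$R_t=\prod_{j\le t}\rho^{A_j-B_j}e^{-(\rho-1)(U_j-D_j)}.$$
Under $d\mathbb Q=L'_0\,d\mathbb P$, the counts are independent, with $A_j\sim\mathrm{Poi}(U_j)$ and $B_j\sim\mathrm{Poi}(\rho D_j)$. Each factor of $R_t$ has $\mathbb Q$-mean one. Thus $R$ is a $\mathbb Q$-martingale with $R_0=1$, and $\Gamma=\mathbb E_{\mathbb Q}R^*$ for $R^*=\max_tR_t$. Moreover,
$$\mathbb E_{\mathbb Q}[R_m\log R_m]=\sum_j\big[U_j(\theta\rho-\rho+1)+D_j(\rho-1-\theta)\big]\le\kappa.$$
Here we used that the two coefficients are $\int_0^\theta se^s\,ds$ and $\int_0^\theta(\theta-s)e^s\,ds$.

We finish with the form of Doob's inequality found in [21]. Integrate $y\,\mathbb Q(R^*\ge y)\le\mathbb E_{\mathbb Q}[R_m\mathbb 1\{R^*\ge y\}]$ against $dy/y$ over $y\ge1$, and apply Jensen's inequality under $R_m\,d\mathbb Q$:
$$\Gamma-1\le\mathbb E_{\mathbb Q}[R_m\log R^*]\le\kappa+\mathbb E_{\mathbb Q}\big[R_m\log(R^*/R_m)\big]\le\kappa+\log\Gamma.$$
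The function $x-1-\log x$ increases for $x\ge1$, and $\log(1+\sqrt{2\kappa}+\kappa)\le\sqrt{2\kappa}$. Hence $\Gamma\le1+\sqrt{2\kappa}+\kappa\le2+2\kappa$. Substituting this into $\log\Gamma$ gives the second bound. ∎

*Proof of Theorem 3.2.* First let $Z$ be binary. Put $\theta=4\varepsilon$ and $\mu=ne^{2\varepsilon}$. Extend the sample to an infinite i.i.d. sequence, and let $N\sim\mathrm{Poi}(\mu)$ be independent of it. Let $L_t$ be the process of Lemma A.2 built from the first $N$ copies. The lemma applies with the $\kappa$ of (1), because $\frac12\theta^2e^\theta\mu V=8Vn\varepsilon^2e^{6\varepsilon}$.

Let $\mathcal F$ be generated by the first $n$ copies, whose sum is $S_t$. Then
$$\mathbb E[L_t\mathbb 1\{N\ge n\}\mid\mathcal F]=\rho^{S_t}\sum_{i\ge n}e^{-\mu M(p_t)}\frac{\mu^i}{i!}M(p_t)^{i-n}=\frac{\rho^{S_t}}{M(p_t)^n}\,\mathbb P\big(\mathrm{Poi}(\mu M(p_t))\ge n\big).$$
Since $M(p_t)\ge1$, the Chernoff bound shows that the last probability is at least
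$$1-e^{-n(e^{2\varepsilon}-1-2\varepsilon)}\ge1-e^{-2n\varepsilon^2}.$$
Take the maximum over $t$ and then expectations. Hoeffding's lemma, $M(p)\le e^{\theta p+\theta^2/8}$, now gives
$$\mathbb E\exp\Big(\theta\max_t(S_t-np_t)\Big)\le\frac{1+\sqrt{2\kappa}+\kappa}{1-e^{-2n\varepsilon^2}}\;e^{2n\varepsilon^2}.\tag{2}$$

For a $[0,1]$-valued process, consider $\mathbb 1\{Z_t>\xi\}$, with one independent uniform $\xi$ per copy. It has the same means and expected variation as $Z$, and its conditional mean given $Z$ is $Z_t$. By Jensen's inequality, (2) holds for $Z$ too. Markov's inequality gives (1). ∎

### A.4 The optimal constant

*Proof of Theorem 3.3.* Put $\varepsilon=u/(2\sqrt n)$ and $\theta=4\varepsilon$, so that $n\theta^2=4u^2$ and $\theta n\varepsilon=u^2$. We may assume $\varepsilon\le1$, which gives $\theta\le4$ and $n\ge u^2/4$. Below, $C$ denotes absolute constants.

For $2\le u\le u_0$, where $u_0\ge8$ is a large absolute constant, the claim follows from Theorem 3.2 by enlarging $C$. Let $u>u_0$. Cut the index set into at most $1+Vu$ blocks of variation at most $1/u$. It suffices to show that on one block the probability $P$ of the deviation satisfies
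$$P\le\big(\sqrt{2/\pi}+C\log u/u\big)e^{-u^2/2}.\tag{3}$$

**Slack in Hoeffding's lemma.** Let $g(p)=\log M(p)-\theta p$. We claim that for an absolute $a>0$,
$$ng(p)\le u^2/2-a\,u^2\big[(p-\tfrac12)^2+\theta^2\big].\tag{4}$$
With $y=\log\frac p{1-p}$, Taylor's formula in $\theta$ gives
$$\frac{\theta^2}8-g(p)=\frac14\int_0^\theta(\theta-s)\tanh^2\Big(\frac{y+s}2\Big)\,ds.$$
If $|y|>8$, the hyperbolic tangent is bounded away from zero, and (4) follows because the bracket in (4) is at most 17. If $|y|\le8$, the integral is at least a constant multiple of
$$\int_0^\theta(\theta-s)(y+s)^2ds=\theta^2\Big(\frac{y^2}2+\frac{y\theta}3+\frac{\theta^2}{12}\Big).$$
This quadratic form is positive definite and $|y|\ge4|p-\frac12|$, so (4) follows again.

**Conditioning a Poisson sample.** Let $p_*$ maximize $g$ on $[\min p_t,\max p_t]$, where $t$ ranges over the block. Then $g'(p_*)(p_t-p_*)\le0$ on the block. Take a sample of size $N\sim\mathrm{Poi}(\mu)$ with $\mu=n/M(p_*)$, and let $S_t$ and $L_t$ be as in Lemma A.2. Given $N=n$, this is the original sample.

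With $\pi_n=e^{-n}n^n/n!$, we have $\mathbb P(N=n)=\pi_nM(p_*)^{-n}e^{n-\mu}$. If $S_t>n(p_t+\varepsilon)$, then
$$\log\frac{L_t\,\mathbb P(N=n)}{\pi_n}\ge u^2-n\big[g(p_*)+g'(p_*)(p_t-p_*)\big]\ge u^2-ng(p_*).$$
Define $K$ by $K\,\mathbb P(N=n)=\pi_ne^{u^2-ng(p_*)}$. It follows that
$$P\le\mathbb P\big(\max_tL_t\ge K,\ N=n\big)\big/\mathbb P(N=n).$$

**Using the paths that do not flip.** Let $c_1$ and $c_0$ be the probabilities that $Z$ is identically 1 and identically 0 on the block. Then
$$c_1\ge p_*-1/u,\qquad c_0\ge1-p_*-1/u,\qquad c_0+c_1\ge1-1/u.$$
Let $N_1$ and $N_0$ count these constant paths. They are independent of each other and of the other paths. We can factor $L_t=L^{\rm f}_t\,\ell(N_1)$, where $L^{\rm f}$ is built from the non-constant paths and $\ell(j)=\rho^je^{-(\rho-1)\mu c_1}$. Lemma A.2 with $\kappa=2ue^\theta$ gives
$$\Gamma:=\mathbb E\max_tL^{\rm f}_t\le2ue^\theta(1+C\log u/u).$$

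Condition on the non-constant paths, and suppose that there are $q$ of them. Let $j_0$ be the least $j\ge0$ with $\ell(j)\max_tL^{\rm f}_t\ge K$. Write $\mathrm{poi}(x;j)=e^{-x}x^j/j!$ and $b(x)=\max_j\mathrm{poi}(x;j)$. Since $\mathrm{poi}(\mu c_1;j)=\mathrm{poi}(\rho\mu c_1;j)/\ell(j)$, the conditional probability of $\{\max_tL_t\ge K,\ N=n\}$ is at most
$$\frac{\max_tL^{\rm f}_t}K\sum_{j=j_0}^{n-q}\rho^{-(j-j_0)}\,\mathrm{poi}(\rho\mu c_1;j)\,\mathrm{poi}(\mu c_0;n-q-j).$$
Bounding the sum either by a geometric series or by a convolution shows that it is at most
$$\Sigma=\min\Big\{\frac{b(\rho\mu c_1)\,b(\mu c_0)}{1-e^{-\theta}},\ b(\rho\mu c_1+\mu c_0)\Big\}.$$
With $\zeta=p_*-\frac12$, inequality (4) now yields
$$P\le\Gamma\,\frac\Sigma{\pi_n}\,e^{-u^2/2}\,e^{-au^2(\zeta^2+\theta^2)}.\tag{5}$$

**Evaluating the bound.** Stirling's formula gives $\pi_n\ge e^{-1/(12n)}/\sqrt{2\pi n}$, and $b(x)\le1/\sqrt{2\pi(x-1)}$ for $x\ge2$. Also $\mu\ge ne^{-\theta}$ and $1-e^{-\theta}\ge\theta e^{-\theta}$.

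If $|\zeta|>1/8$, the second expression in $\Sigma$ gives $\Sigma/\pi_n\le C$. Then (5) is at most $Cu\,e^{-au^2/64}e^{-u^2/2}$, which proves (3) for large $u_0$.

If $|\zeta|\le1/8$, then $c_0,c_1\ge1/4$ and $c_0c_1\ge\frac14-\frac1u-\zeta^2$. The first expression in $\Sigma$ gives
$$\frac\Sigma{\pi_n}\le\frac{2\,e^{C(\theta+\zeta^2+1/u)}}{\theta\sqrt{2\pi n}}=\frac{e^{C(\theta+\zeta^2+1/u)}}{u\sqrt{2\pi}}.$$
For large $u_0$ we have $C\theta+C\zeta^2-au^2(\zeta^2+\theta^2)\le C^2/(4au^2)$. Inserting these estimates and the bound on $\Gamma$ into (5) proves (3).

**Optimality.** Take the sliding window with $\psi=1/2$ and $V=1$. By Theorem 3.1(c) and the de Moivre–Laplace theorem, the probability tends to $2\bar G(u)+2u\varphi(u)$ as $n\to\infty$. This is asymptotic to $\sqrt{2/\pi}\,(1+u)e^{-u^2/2}$ as $u\to\infty$. ∎

### A.5 Confidence intervals on $\tau^*$

*Proof of Proposition 2.1.* Let $X$ be uniform on $[0,1]^V$, and let $A$ and $Y$ be fair bits, with all three independent. For $0\le\lambda\le V$, put
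$$h_\lambda(x)=\sum_{j=1}^V\mathbb 1\{j-1+x_j\le\lambda\}\bmod2.$$
Every classifier has accuracy $1/2$ and violation $0$, so $\tau^*(\psi)=1$. By Theorem 3.2 in each group, $\sup_\lambda U(\lambda)\to0$ in probability. Up to an event of vanishing probability, the rule therefore errs exactly when the number $S_\lambda$ of correct decisions reaches $k=\lceil n/2+1+u\sqrt n/2\rceil$.

For $V=1$ this count has the law of the sliding window of width $1/2$, and Theorem 3.1(c) gives the limit.

In general, condition on the labels. The count then evolves independently on the $V$ unit intervals, and on each it runs between $S_0$ and $n-S_0$. By the reflection count in Section A.2, each interval reaches $k$ with probability 1 or $\binom nk/\binom n{S_0}$. Both are at least $\binom nk/\binom n{\lfloor n/2\rfloor}$, which tends to $e^{-u^2/2}$. ∎

*Proof of Proposition 3.4.* Fix $x\ge0$, and let $k_0$ be the least $k$ with $\mathrm{lcb}_{n,V,\beta}(k)>x$. If $k_0$ exists, then some $p\in(x,k_0/n]$ with $p<1$ has $T(n,k_0,p,V)\le\beta$. Theorem 3.1 at level $p$ gives
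$$\mathbb P\big(\exists\lambda:p_\lambda\le x<\mathrm{lcb}_{n,V,\beta}(S_\lambda)\big)\le\mathbb P(\exists\lambda:p_\lambda\le x,\ S_\lambda\ge k_0)\le\beta.\tag{6}$$
If $k_0$ does not exist, the first event is empty.

To analyse $W_\lambda$, condition on the group sizes and extend each group by fictitious independent points. This changes nothing unless a group runs out, and then $U=1$ is valid. Now $W_\lambda$ is a sum of $n_b$ i.i.d. binary processes with expected variation $(V_0+V_1)/2$. Their mean $r_\lambda$ satisfies $\Phi(h_\lambda)=1-2\min(r_\lambda,1-r_\lambda)$.

Put $x=(1-\tau^*(\psi))/2$. If $U<\tau^*(\psi)$, then some $\lambda$ has
$$\mathrm{lcb}_{n,V,\alpha/3}(S_\lambda)>\psi,\qquad\mathrm{lcb}'(W_\lambda)>x,\qquad\mathrm{lcb}'(n_b-W_\lambda)>x.$$
By the definition of $\tau^*$, this $\lambda$ also has $\mathrm{Acc}(h_\lambda)<\psi$, or $r_\lambda\le x$, or $1-r_\lambda\le x$. By (6), each of the three cases has probability at most $\alpha/3$. ∎

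*Proof of Proposition 3.5.* Apply Theorem 3.2 to $\mathbb 1\{h_\lambda(X)=Y\}$, to $h_\lambda(X)$ within each group given the group sizes, and to the three complements. With probability at least $1-\alpha$, all accuracies are estimated within $\delta_{\rm acc}$ and all violations within $\delta_{\rm fair}$. Both claims then follow because $\tau^*$ is nondecreasing and $\tau^*(\mathrm{Acc}(h_\lambda))=\Phi(h_\lambda)-\Delta(h_\lambda)\le\Phi(h_\lambda)$. ∎

*Proof of Lemma 3.6.* Let $F$ be the number of flips of $Z$. We first find a deterministic $K\ge0$ with $\mathbb P(F>K)\le r$ such that $V_*=\mathbb E[F\mathbb 1\{F\le K\}]$ is at most $2\widehat V$ with probability at least $1-\gamma$.

If $\mathbb P(F>0)\le r$, take $K=0$. Otherwise, by continuity, choose $K\ge1$ with $\mathbb E\min(F/K,1)=r$. Then $\mathbb P(F>K)\le r$ and $V_*\le Kr$. By the multiplicative Chernoff bound, the sample mean of $\min(F/K,1)$ is at least $r/2$ with probability at least $1-e^{-nr/8}=1-\gamma$. On that event, $2\widehat V\ge Kr\ge V_*$.

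The process $Z'_\lambda=\max(Z_\lambda,\mathbb 1\{F>K\})$ dominates $Z_\lambda$. It has mean at most $p_\lambda+r$ and expected variation $V_*$. Apply to $Z'$ both Theorem 3.2 and the second inequality in (6) with $x=\psi+r$. The two claims follow because $\delta$ is nondecreasing in $V$ and $\mathrm{lcb}$ is nonincreasing in $V$. ∎
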